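# Bounded worst-case speed-up of pseudo expected improvement and linear speed-up through cooperation, for Matérn kriging in three or more dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel surrogate-based optimization is meant to turn additional processors into shorter wall-clock time. García-García, García-Ródenas and Codina observed numerically that a cooperative method, CPEI, improves on its two components, *Efficient Global Optimization with Pseudo Expected Improvement* (EGO-PEI) and *Constrained Optimization using Response Surfaces* (CORS-RBF). This paper proves a separation of this kind. The setting is a box of dimension $d\ge3$, a fixed Matérn kriging model of smoothness $\nu$, exactly solved sampling problems, and objectives in the unit ball of the native space.

Firstly, the worst-case error of EGO-PEI after $T$ cycles is of exact order $T^{-\nu/d}$, uniformly in the number $q$ of processors. Its speed-up is therefore bounded by a constant. The lower bound extends to teams of such algorithms. For $\nu>1$ and objectives drawn from the kriging model itself, the mean error after a fixed number of cycles stays bounded away from zero as $q\to\infty$.

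Secondly, if the distance parameters of CORS-RBF are positive, running both algorithms without sharing samples leaves a worst-case error of order at least $T^{-\nu/d}q^{-2/d}$.

Thirdly, CPEI, with EGO-PEI moving first, attains the minimax order $(qT)^{-\nu/d}$ for all $T\ge2$. For $\nu>2$, sharing samples thus gains an unbounded factor. Weaker lower bounds are given for the Gaussian correlation.

**Keywords** Cooperative optimization · Parallel surrogate-based optimization · Pseudo expected improvement · Speed-up · Minimax rates · Potential theory

## 1 Introduction

When one evaluation of an objective function takes hours, the cost that matters is the number of cycles, each of which evaluates $q$ points at once. The value of a parallel infill criterion depends on how this number falls as $q$ grows.

A popular way to build a batch is to multiply the expected improvement by one penalty factor for each point already chosen. This is the EGO-PEI algorithm of Zhan et al. (2017). García-García et al. (2020) placed it in a class of *Sequential Multi-point Infill Sampling Algorithms* (SMISAs) that can share their samples, and combined it with CORS-RBF to obtain CPEI. In their experiments, raising $q$ did not always help the components, whereas CPEI was always best at the largest $q$. They suggested the difficulty of the sampling problems as a cause. Their convergence theorems establish density of the samples and give no rates.

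This paper shows that EGO-PEI has an obstruction to speed-up even when its sampling problems are solved exactly, and that cooperation removes it. Table 1 summarizes the results. The symbol $\asymp$ denotes equality up to constants that do not depend on $q$, $T$ or $\varepsilon$.

**Table 1** Worst-case performance on the unit ball of the native space, for a fixed Matérn model of smoothness $\nu$ on a box of dimension $d\ge3$

| Algorithm | Error after $T\ge2$ cycles | Cycles needed for error $\varepsilon$ |
|---|---|---|
| EGO-PEI | $\asymp T^{-\nu/d}$ | $\asymp\varepsilon^{-d/\nu}$ |
| EGO-PEI and CORS-RBF (positive distance parameters), no sharing | $\ge cT^{-\nu/d}q^{-2/d}$ | $\ge c\,\varepsilon^{-d/\nu}q^{-2/\nu}$ |
| CPEI (EGO-PEI moving first) | $\asymp(qT)^{-\nu/d}$ | $\asymp1+\varepsilon^{-d/\nu}/q$ |
| Any deterministic algorithm | $\ge c(qT)^{-\nu/d}$ | $\ge c\,\varepsilon^{-d/\nu}/q$ |

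The first row is the main result. Near a chosen point, the logarithm of the penalty behaves like a multiple of $\log|x|$, which is strictly subharmonic when $d\ge3$. The accumulated penalty therefore expels the later points of a batch from a fixed open region. On the zero objective, we prove that each compact subset of this region receives $O(T)$ samples in $T$ cycles, whatever the value of $q$. For every choice of length scales, the region includes the interior points near each vertex. For $\nu\ge3/2$ and sufficiently long length scales, it is the whole interior of the box.

Section 2 reviews earlier work, and Sect. 3 defines the algorithms. Section 4 states the theorems, and Sect. 5 discusses their limits. The proofs are in Appendix 1. Appendix 2 treats the Gaussian correlation.

## 2 Prior research

The problem is

$$\underset{x\in\mathcal D}{\text{Minimize}}\ f(x), \tag{1}$$

where $\mathcal D\subset\mathbb R^d$ is a compact box with nonempty interior, and $f$ is continuous and accessible only through exact function values. Three lines of work are relevant.

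- *Sequential expected improvement.* EGO is due to Jones et al. (1998). Bull (2011) showed that the minimax error after $n$ evaluations on a Matérn ball has order $n^{-\nu/d}$. He also showed that mixing expected improvement with random exploration attains this order up to logarithms. Vazquez and Petit (2026), as reported by Wang et al. (2026), obtained the optimal order for expected improvement alone. Our upper bounds are batch versions of these results. They use Bull's inequalities and an estimate of Wenzel et al. (2023), and we claim little novelty for them.

- *Batch criteria.* Some methods update the kriging variance within a batch, as Kriging Believer does (Ginsbourger et al. 2010). Regret bounds for methods of this kind are given by Desautels et al. (2014), Takeno and Iwazaki (2026) and Sugiura et al. (2026). Other methods replace the update by a product of penalties, as local penalization (González et al. 2016) and EGO-PEI do. We know of no earlier analysis of the speed-up of product criteria. CORS-RBF imposes a distance constraint instead, and its convergence follows from density (Regis and Shoemaker 2005, 2007).

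- *Greedy energy points.* After taking logarithms, an EGO-PEI batch is a greedy energy, or Leja, sequence in an external field. The limiting distributions of such sequences were studied by López García and Saff (2010) and López García (2010). It is classical that Newtonian and more slowly decaying Riesz interactions drive the equilibrium measure to the boundary (Landkof 1972), and Pritsker (2013) gives quantitative results in the Newtonian case. This phenomenon suggested our lower bound. However, a statement that $o(q)$ points fall in a region does not bound the speed-up. We need a count that is independent of $q$, for a field that changes in every cycle and is singular at all earlier samples.

## 3 Product criteria and cooperative algorithms

### 3.1 The surrogate model and the error

A nonempty finite initial design $X^0$ is fixed. Cycle $t$ selects $y_{t,1},\dots,y_{t,q}$, evaluates them, and adds them to $X^{t-1}$ to form $X^t$. No pruning takes place. Ties are broken by any deterministic measurable rule based on the observed data. The fill distance of a design is $h(X)=\max_{x\in\mathcal D}\operatorname{dist}(x,X)$.

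The kriging model has mean zero and covariance $R_\nu(|x-z|)$, where

$$R_\nu(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}\,r^\nu K_\nu(r),\qquad \nu>0.$$

The length scales are absorbed into the side lengths of $\mathcal D$. The native space $\mathcal H_\nu$ is the Sobolev space $H^{\nu+d/2}(\mathcal D)$ with an equivalent norm (Wendland 2005). The predictor $S_X$ and its standard deviation $\sigma_X$ satisfy

$$\sigma_X(x)=\sup\{u(x):\|u\|_{\mathcal H_\nu}\le1,\ u|_X=0\},\qquad |f-S_X|\le\|f\|_{\mathcal H_\nu}\sigma_X. \tag{2}$$

Write $f_{\min}=\min_Xf$ and $\tau(u)=u\Phi(u)+\Phi'(u)$, where $\Phi$ is the standard normal distribution function. The expected improvement is

$$\mathrm{EI}_X(x)=\sigma_X(x)\,\tau\!\left(\frac{f_{\min}-S_X(x)}{\sigma_X(x)}\right),$$

with value zero on $X$. The error and the worst-case error are

$$e_T(f)=\min_{X^T}f-\min_{\mathcal D}f,\qquad E(q,T)=\sup_{\|f\|_{\mathcal H_\nu}\le1}e_T(f).$$

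The constants $c,C>0$ may depend on $\mathcal D$, $X^0$ and the fixed parameters of the algorithms. They never depend on $q$, $T$ or $f$.

### 3.2 Product-type sampling algorithms

**Definition 1** (*Admissible influence function*) Let $\psi:[0,\infty)\to[0,1]$ be continuous. Suppose that on $(0,\infty)$ it is positive and $C^2$, with $\psi'>0$. Put

$$g=\log\psi,\qquad \gamma_\psi(r)=d-1+\frac{rg''(r)}{g'(r)}.$$

The function $\psi$ is *admissible* if the limit $\gamma_\psi(0+)$ exists and lies in $(0,d)$.

**Definition 2** (*Product team*) Fix a finite set of smoothness values, a finite set of admissible influence functions, and a number $\bar a\ge1$. A *product team* chooses each $y_{t,j}$ as a solution of

$$\underset{x\in\mathcal D}{\text{Maximize}}\quad \mathrm{EI}_{X^{t-1}}(x)\prod_{i<j}\psi\big(|A(x-y_{t,i})|\big). \tag{3}$$

Here $A$ is diagonal with entries in $[1,\bar a]$, and EI is computed with correlation $R_{\nu'}(|A(x-z)|)$ and any positive process variance. The function $\psi$ and the smoothness $\nu'$ belong to the fixed sets. All these parameters may change from point to point, by any deterministic rule based on the data.

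After rescaling $\mathcal D$, this definition covers length scales estimated within any compact range. It also covers cooperation among several product-type SMISAs with different models.

By *EGO-PEI* we mean (3) with the fixed model of Sect. 3.1, $A=I$ and $\psi=1-R_\nu$. Proposition 1 shows that this $\psi$ is admissible when $d\ge3$.

Another example is $\psi(r)=\Phi(ar-b)$ with $a>0$, which is the local penalizer of González et al. (2016) with frozen parameters. It has $\gamma_\psi(0+)=d-1$ and is admissible when $d\ge2$.

### 3.3 Coordination with a distance-based algorithm

**Definition 3** (*CORS step*) Let $Z$ contain all points chosen so far, including those of the current cycle. A *CORS step* with parameter $\beta\in[0,1)$ selects a point $y\in\mathcal D$ such that

$$\operatorname{dist}(y,Z)\ge\beta\,h(Z). \tag{4}$$

CORS-RBF minimizes a radial basis function interpolant subject to (4), with $\beta$ running cyclically through a fixed finite list. Our proofs use only the constraint.

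By *CPEI* we mean Algorithm 3 of García-García et al. (2020) with $q$ even. EGO-PEI steps and CORS steps alternate, and all evaluations are shared. We let EGO-PEI move first in each cycle, and we require at least one positive entry in the list of $\beta$ values.

## 4 Convergence analysis

We first identify the region that a product team neglects.

**Definition 4** (*Repelling region*) An open ball $B\subset\mathcal D$ is *repelling* for a product team if there are $\eta>0$ and $V<\infty$ with the following property. For each pair $(\psi,A)$ available to the team, some vector $v$ with $|v|\le V$ satisfies

$$\gamma_\psi\big(|A(x-z)|\big)+v\cdot A(x-z)\ge\eta\qquad\text{for all }x\in B,\ z\in\mathcal D\setminus\{x\}. \tag{5}$$

The *repelling region* $G$ is the union of the repelling balls.

**Proposition 1**

1. *For every product team, $G$ contains all interior points of $\mathcal D$ that are sufficiently close to a vertex.*
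2. *If $d\ge3$, then $1-R_\nu$ is admissible for every $\nu>0$.*
3. *For EGO-PEI with $\nu\ge3/2$ and $\operatorname{diam}\mathcal D<d-2$, the region $G$ is the whole interior of $\mathcal D$.*

**Proof** See Appendix 1. □

For the unit cube and the usual correlation $R_\nu(\sqrt{2\nu}\,|x-z|/\ell)$, the diameter condition reads $\ell>\sqrt{2\nu d}/(d-2)$. With $\nu=5/2$, it holds for $\ell\ge0.89$ in dimension 10 and for $\ell\ge0.23$ in dimension 100.

**Theorem 1** (Bounded speed-up of product teams) *Consider any product team.*

1. *For every compact $K\subset G$ there is a constant $C_K$ such that, on the objective $f=0$, the design $X^T$ has at most $C_KT$ points in $K$, for all $q,T\ge1$.*
2. *For every $\nu>0$, $E(q,T)\ge cT^{-\nu/d}$ for all $q,T\ge1$.*
3. *For EGO-PEI in dimension $d\ge3$, $E(q,T)\asymp T^{-\nu/d}$ for all $q,T\ge1$.*

**Proof** See Appendix 1. □

In particular, cooperation among product-type SMISAs alone cannot produce an unbounded speed-up.

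The objectives used to prove Theorem 1 vanish outside a small ball. The next result shows that saturation also occurs for the objectives that the kriging model regards as typical.

**Theorem 2** (Saturation on typical objectives) *Let $d\ge3$ and $\nu>1$. Run EGO-PEI on a sample path $f$ of its own Gaussian process model, and let $x^*$ be the almost surely unique minimizer of $f$. For every fixed $T$,*

$$\lim_{\varepsilon\downarrow0}\ \sup_{q\ge1}\ \mathbb P\big(x^*\in G,\ e_T(f)\le\varepsilon\big)=0. \tag{6}$$

*Moreover $\mathbb P(x^*\in G)>0$, and hence $\inf_q\mathbb E\,e_T(f)>0$.*

**Proof** See Appendix 1. □

Under the conditions of Proposition 1(3), the event $x^*\in G$ simply says that the minimizer is interior.

Two algorithms might have different worst-case objectives, in which case running them side by side could already be optimal. The following theorem gives a single objective that is difficult for both.

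**Theorem 3** (No sharing) *Suppose that all parameters $\beta$ of CORS-RBF are positive, and let $q,T\ge1$.*

1. *CORS-RBF alone satisfies $E(q,T)\ge c(qT)^{-2/d}$.*
2. *Run CORS-RBF and any product team separately from $X^0$, each with $q$ processors. There is an $f$ with $\|f\|_{\mathcal H_\nu}\le1$ on which both have error at least $cT^{-\nu/d}q^{-2/d}$.*

**Proof** See Appendix 1. □

**Theorem 4** (Linear speed-up through cooperation) *In every dimension and for all $T\ge2$, CPEI satisfies*

$$E(q,T)\le C(qT)^{-\nu/d}.$$

*On sample paths of the Gaussian process model, it satisfies*

$$\mathbb E\,e_T(f)\le C(qT)^{-\nu/d}\sqrt{\log(qT)}.$$

*Every deterministic algorithm with $q$ evaluations per cycle has $E(q,T)\ge c(qT)^{-\nu/d}$.*

**Proof** See Appendix 1. □

The last assertion is the classical minimax bound. Solving these inequalities for $T$ gives the last column of Table 1, for $0<\varepsilon<1$.

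Thus, for $d\ge3$, $\nu>2$ and positive $\beta$, the worst-case error without sharing exceeds that of CPEI by a factor of at least $cq^{(\nu-2)/d}$. The two members supply different things. The CORS steps spread the batch over the domain, and the expected improvement step uses these samples to locate the minimum to high order.

## 5 Conclusions and future research

For Matérn kriging in dimension at least three, the worst-case speed-up of EGO-PEI is bounded, and so is that of any product team. Adding a distance-based member and sharing its samples makes the speed-up linear, which is optimal. This gives a mathematical basis for the cooperative design of García-García et al. (2020).

The results have four limitations.

1. The constants are not optimized, so the theorems do not exclude useful gains from EGO-PEI at moderate $q$.
2. No lower bound beyond the minimax one is claimed for EGO-PEI when $d\le2$.
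3. Theorem 3 excludes $\beta=0$, which appears in the list used in the experiments of García-García et al. (2020). Covering that value would require properties of the particular interpolant. Theorem 4 allows it.
4. Those experiments use the Gaussian correlation, for which Appendix 2 proves only weaker lower bounds.

It also remains open whether local penalization with its adaptive radii has bounded speed-up.

## Appendix 1

This appendix proves the results of Sect. 4, starting with three lemmas. Balls $B(x,\rho)$ are open.

Let $\chi(u)=\exp(-|u|^2/(1-|u|^2))$ for $|u|<1$, and $\chi(u)=0$ otherwise. Then $1-\chi(u)\ge\min\{|u|^2,1\}$. By scaling the Sobolev norm, there is $c_0>0$ such that

$$b_{x,\rho}=c_0\,\rho^\nu\chi\big((\cdot-x)/\rho\big)\quad\text{satisfies}\quad\|b_{x,\rho}\|_{\mathcal H_\nu}\le1\qquad(0<\rho\le\operatorname{diam}\mathcal D). \tag{7}$$

**Lemma 1** *The following bounds hold for a model of smoothness $\nu$ and unit variance, uniformly over the matrices $A$ of Definition 2.*

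1. $c\operatorname{dist}(x,X)^\nu\le\sigma_X(x)\le Ch(X)^\nu$.
2. *If $\sigma_{X_i}(y_i)\ge s>0$ and $X_i\supset\{y_1,\dots,y_{i-1}\}$ for $i=1,\dots,n$, then $n\le Cs^{-d/\nu}$.*

**Proof** The native norms for different $A$ are uniformly equivalent. By (2), so are the standard deviations, and we may take $A=I$.

The lower bound in (1) follows from (2) and (7). The upper bound is the power function estimate of Wu and Schaback (1993); see also Wendland (2005).

Part (2) follows from Wenzel et al. (2023), and we include a short proof. Let $\mathbf K$ be the covariance matrix at $y_1,\dots,y_n$. Its determinant is a product of successive conditional variances, so $\det\mathbf K\ge s^{2n}$.

For $m\ge1$, condition on a set of at most $m$ points with fill distance at most $Cm^{-1/d}$. This writes $\mathbf K$ as a matrix of rank at most $m$ plus a positive semidefinite matrix of trace at most $Cnm^{-2\nu/d}$. Weyl's inequality bounds the $2m$th largest eigenvalue of $\mathbf K$ by $Cnm^{-1-2\nu/d}$. Hence the $i$th largest is at most $Cni^{-1-2\nu/d}$, and

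$$s^{2n}\le(Cn)^n(n!)^{-1-2\nu/d}\le(Cn^{-2\nu/d})^n.\qquad\square$$

**Lemma 2** *Fix a ball $B\subset\mathcal D$. Suppose that, on $f=0$, a deterministic algorithm produces a design $X^T$ with at most $n\ge1$ points in $B$. Then $B$ contains a ball of radius $cn^{-1/d}$ that misses $X^T$, and $E(q,T)\ge cn^{-\nu/d}$.*

**Proof** The ball $B$ contains more than $n$ disjoint balls of radius $\rho=cn^{-1/d}$. One of them, $B(x_1,\rho)$, misses $X^T$. The objective $-b_{x_1,\rho}$ produces the same observations, hence the same design, and its error is $c_0\rho^\nu$. □

The next lemma is the main tool. It shows that a point with a large index $j$ can enter a repelling ball only where the exploitation measure exceeds its local geometric mean by a factor exponential in $j$.

**Lemma 3** *Let $B$ be a repelling ball. There are $\kappa,C>0$ with the following property. Let $w\ge0$ be bounded and measurable, and let $y_1,\dots,y_{j-1}\in\mathcal D$. Suppose that $y$ maximizes*

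$$w(x)\prod_{i<j}\psi(|A(x-y_i)|)$$

*over $\mathcal D$, with a positive maximum. Let $0<r_1<r_2$ satisfy $\overline{B(y,r_2)}\subset B$. Then there is a probability measure $\mu$ on $\{x:r_1<|A(x-y)|<r_2\}\subset B(y,r_2)$, with density at most $C/(r_2^d-r_1^d)$, such that*

$$\kappa\,(j-1)\,r_1^2\le\log w(y)-\int\log w\,d\mu. \tag{8}$$

**Proof** Pass to the coordinates $Ax$. Since the entries of $A$ are at least one, the closed ball of radius $r_2$ about $Ay$ lies in $AB$. Densities change by a bounded factor. We may thus take $A=I$. Let $v$ be as in (5), and put $L=\Delta+v\cdot\nabla$.

*Step 1: a differential inequality.* Fix $z\in\mathcal D$ and let $u(x)=g(|x-z|)$. For $r=|x-z|>0$,

$$Lu(x)=\frac{g'(r)}{r}\big[\gamma_\psi(r)+v\cdot(x-z)\big]. \tag{9}$$

Put $\gamma_0=\gamma_\psi(0+)$. As $r\to0$, we have $g'(r)/r=r^{\gamma_0-d+o(1)}$ and $g''(r)=O(g'(r)/r)$.

Since $\gamma_0<d$, the factor $g'(r)/r$ is bounded below on bounded intervals. Since $\gamma_0>0$, the function $u$ and its first two derivatives are locally integrable, and $r^{d-1}g'(r)\to0$. Therefore $Lu$ has no singular part at $z$. By (5), $Lu\ge\kappa_0>0$ on $B$ in the sense of distributions, with $\kappa_0$ independent of $z$.

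*Step 2: a mean value inequality.* Suppose first that $u$ is smooth and $Lu\ge\kappa_0$. We use the classical substitution that removes the drift. Let $M(r)$ and $m(r)$ be the means over $|\xi|=r$ of $u(y+\xi)e^{v\cdot\xi/2}$ and $e^{v\cdot\xi/2}$, respectively. The identity

$$\big(\Delta-|v|^2/4\big)\big(u\,e^{v\cdot\xi/2}\big)=e^{v\cdot\xi/2}Lu$$

gives

$$\big(r^{d-1}(M'm-Mm')\big)'\ge\kappa_0\,r^{d-1}m^2.$$

As $1\le m\le C$, two integrations yield $M(r)/m(r)\ge u(y)+\kappa r^2$.

Let $\mu$ have density proportional to $e^{v\cdot(x-y)/2}$ on the annulus $r_1<|x-y|<r_2$. Averaging over $r$ with weight $r^{d-1}m(r)$ gives

$$\int g(|x-z|)\,d\mu(x)\ge g(|y-z|)+\kappa r_1^2. \tag{10}$$

For the singular function $u$ of Step 1, apply this argument to mollifications of $u$ and pass to the limit. They converge locally in $L^1$, and at $y$ whenever $u(y)$ is finite. If $u(y)=-\infty$, then (10) is trivial. Note that $\mu$ does not depend on $z$.

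*Step 3: optimality of $y$.* For every $x\in\mathcal D$,

$$\log w(y)+\sum_{i<j}g(|y-y_i|)\ge\log w(x)+\sum_{i<j}g(|x-y_i|),$$

and the left side is finite. Integrate against $\mu$ and apply (10) with $z=y_1,\dots,y_{j-1}$ to obtain (8). □

### Proposition 1

**Proof** (1) Let $p$ be a vertex. Choose $e\in\{-1,1\}^d$ pointing outwards at $p$ in every coordinate. For $z\in\mathcal D$,

$$e\cdot A(p-z)=\|A(p-z)\|_1\ge|A(p-z)|.$$

If $|x-p|<\rho$, it follows that

$$e\cdot A(x-z)\ge|A(x-z)|-(1+\sqrt d)\,\bar a\rho.$$

Let $\eta=\frac14\min_\psi\gamma_\psi(0+)$. Each $\gamma_\psi$ is continuous on $(0,\infty)$ and exceeds $2\eta$ near zero. Hence there is $\Lambda>0$ such that

$$\gamma_\psi(r)+\Lambda r\ge2\eta\qquad(0<r\le\bar a\operatorname{diam}\mathcal D)$$

for every $\psi$ of the team. Take $v=\Lambda e$ and $\rho=\eta/(\Lambda(1+\sqrt d)\bar a)$. Then (5) holds on $\mathcal D\cap B(p,\rho)$.

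(2) Let $\psi=1-R_\nu$ and $\alpha=|\nu-1|$. The function $P(r)=r\psi'(r)$ is a positive multiple of $r^{\nu+1}K_\alpha(r)$. The recurrence for $K_\alpha'$ gives

$$b(r):=\frac{rP'(r)}{P(r)}=\nu+1-\alpha-\frac{rK_{\alpha-1}(r)}{K_\alpha(r)}.$$

Thus $b(r)\le b(0+)=2\min\{\nu,1\}$. Next,

$$a(r):=rg'(r)=\frac{P(r)}{\psi(r)}=\frac{\int_0^rb(s)P(s)\,ds/s}{\int_0^rP(s)\,ds/s}$$

is an average of $b$ over $(0,r)$. So $a(r)\le b(0+)$ and $a(0+)=b(0+)$. Differentiating $a=P/\psi$ gives $ra'/a=b-a$, and therefore

$$\gamma_\psi(r)=d-2+b(r)-a(r).$$

Hence $\gamma_\psi(0+)=d-2$, which lies in $(0,d)$ for $d\ge3$.

(3) If $\nu\ge3/2$, then $|\alpha-1|\le\alpha$, so $K_{\alpha-1}\le K_\alpha$. It follows that $b(r)-a(r)\ge-r$ and $\gamma_\psi(r)\ge d-2-r$. Condition (5) then holds throughout $\mathcal D$ with $v=0$. □

### Theorem 1

**Proof** (1) On $f=0$, every expected improvement is a positive multiple of the corresponding standard deviation. We may therefore apply Lemma 3 with $w=\sigma_{X^{t-1}}$, normalized to unit process variance.

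*Step 1: the first points control the fill distance.* The point $y_{i,1}$ maximizes a standard deviation of some smoothness $\nu_i$. For $i\le t$, Lemma 1(1) shows that this maximum is at least $c\,h(X^{t-1})^{\nu_i}$. Apply Lemma 1(2) to the smoothness that occurs most often among $\nu_1,\dots,\nu_t$. This gives $t\le Ch(X^{t-1})^{-d}$. Consequently, every model of the team, with smoothness $\nu'$, satisfies

$$\sigma_{X^{t-1}}\le Ct^{-\nu'/d}\quad\text{on }\mathcal D. \tag{11}$$

*Step 2: a bound on the index.* Let $B=B(x_0,\rho)$ be repelling, with $\rho\le1$. For $0<\delta\le\rho/2$, let $N(\delta)$ be the number of points of $X^T$, counted with multiplicity, that satisfy $|x-x_0|\le\rho-\delta$. Put

$$n(\delta)=\max\{1,N(\delta)/T\}.$$

Suppose that $y=y_{t,j}$ is counted in $N(\delta)$. Let $\mu$ be the measure of Lemma 3 with $r_1=\delta/4$ and $r_2=\delta/2$. Its density is at most $C\delta^{-d}$.

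A sample within distance $\delta/4$ of the support of $\mu$ is counted in $N(\delta/4)$. A volume estimate gives

$$\mu\{x:\operatorname{dist}(x,X^T)\le s\}\le C\,T\,n(\delta/4)\,(s/\delta)^d$$

for $s<\delta/4$. After enlarging $C$, the same bound holds trivially for larger $s$. Integrating it yields

$$-\int\log\operatorname{dist}(x,X^T)\,d\mu(x)\le C+\frac1d\log\big(T\,n(\delta/4)\big)+\log\frac1\delta. \tag{12}$$

By Lemma 1(1), $\sigma_{X^{t-1}}(x)\ge c\operatorname{dist}(x,X^T)^{\nu'}$. We combine this with (8), (11) and (12). The terms in $\log T$ and $\log t$ have the same coefficient $\nu'/d$ and opposite signs, so

$$j\le C\delta^{-2}\Big[1+\log\frac Tt+\log\frac1\delta+\log n(\delta/4)\Big]. \tag{13}$$

*Step 3: removing the dependence on $q$.* The right side of (13) bounds the number of points of cycle $t$ counted in $N(\delta)$. Sum over $t$, use $\sum_{t\le T}\log(T/t)\le T$, and add the initial design. This gives

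$$n(\delta)\le C\delta^{-2}\Big[1+\log\frac1\delta+\log n(\delta/4)\Big]. \tag{14}$$

Define $F=\sup_{0<\delta\le\rho/2}\delta^3n(\delta)$. It is finite because $n(\delta)\le|X^0|+q$. By definition,

$$\log n(\delta/4)\le\log_+F+3\log(4/\delta).$$

Multiply (14) by $\delta^3$ and use the boundedness of $\delta\log(1/\delta)$. Taking the supremum, we obtain

$$F\le C(1+\log_+F).$$

Hence $F$ is bounded by a constant independent of $q$ and $T$, and $N(\delta)\le CT\delta^{-3}$. Every compact $K\subset G$ is covered by finitely many balls $B(x_0,\rho-\delta)$ of this kind, which proves (1).

(2) By Proposition 1(1), $G$ contains a closed ball. Apply part (1) and Lemma 2.

(3) Only the upper bound remains. Let $\|f\|_{\mathcal H_\nu}\le1$ and $I(x)=(f_{\min}-f(x))_+$. We use the following inequalities, in the form introduced by Bull (2011):

$$\max\{I-\sigma_X,\ \Phi(-1)I\}\le\mathrm{EI}_X\le I+2\sigma_X. \tag{15}$$

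They follow from (2), from $u_+\le\tau(u)\le u_++1$, and from the convexity bound $\tau(u-1)\ge\Phi(-1)u$.

The first point of each cycle maximizes EI. Comparing it with a minimizer of $f$ gives

$$\Phi(-1)\,e_{t-1}\le e_{t-1}-e_t+2\sigma_{X^{t-1}}(y_{t,1}).$$

By Lemma 1(2), there is $s=CT^{-\nu/d}$ such that $\sigma_{X^{t-1}}(y_{t,1})\le s$ in at least half of the cycles. In each such cycle,

$$e_t\le(1-\Phi(-1))\,e_{t-1}+2s.$$

The error never increases, and $e_0\le2$. Therefore

$$e_T\le2\,(1-\Phi(-1))^{T/2}+\frac{2s}{\Phi(-1)}\le CT^{-\nu/d}.\qquad\square$$

### Theorem 2

**Proof** For $\nu>1$, the sample paths are almost surely $C^1$. The minimizer is almost surely unique because $f(x)-f(z)$ has positive variance for $x\ne z$ (Kim and Pollard 1990, Lemma 2.6). Given the observations, $f$ has the usual kriging distribution, even though the design is adaptive.

*Step 1: a count for bounded predictors.* Fix a compact $K\subset G$, an integer $t\ge0$ and $\Lambda\ge1$. We claim that there is a number $N$, independent of $q$, such that

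$$\sup_{\mathcal D}|S_{X^i}|\le\Lambda\ \text{ for all }i<t\quad\Longrightarrow\quad X^t\text{ has at most }N\text{ points in }K. \tag{16}$$

This is clear for $t=0$, and we proceed by induction for all $K$ simultaneously.

Choose $\delta>0$ such that every ball $\overline{B(y,\delta)}$, $y\in K$, lies in one of finitely many repelling balls. The closed $\delta$-neighbourhood of $K$ is a compact subset of $G$. By induction it contains at most $N'$ points of $X^{t-1}$.

Let $y=y_{t,j}\in K$. Divide $(\delta/4,\delta/2)$ into $N'+1$ equal open intervals. One of them contains no distance $|y-z|$ with $z\in X^{t-1}$. Let $(r_1,r_2)$ be its middle third. On the corresponding annulus about $y$,

$$\operatorname{dist}(x,X^{t-1})\ge\frac{\delta}{12(N'+1)}.$$

Thus $\sigma_{X^{t-1}}\ge s_0>0$ there, with $s_0$ independent of $q$.

The predictor interpolates, so $|f_{\min}-S_{X^{t-1}}|\le2\Lambda$. Expected improvement increases with the standard deviation. It is therefore at least $s_0\tau(-2\Lambda/s_0)$ on the annulus, and it is at most $2\Lambda+1$ at $y$. Lemma 3 now bounds $j$ independently of $q$, which proves (16).

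Since $S_{X^i}$ is a conditional expectation of $f$,

$$\mathbb P\Big(\sup_{\mathcal D}|S_{X^i}|>\Lambda\Big)\le\frac{\mathbb E\sup_{\mathcal D}|f|}{\Lambda}.$$

So the hypothesis of (16) has probability tending to one as $\Lambda\to\infty$, uniformly in $q$.

*Step 2: the samples stay away from the minimizer.* We show by induction on $t$ that, for every compact $K\subset G$,

$$\lim_{\delta\downarrow0}\ \sup_q\ \mathbb P\big(x^*\in K,\ \operatorname{dist}(x^*,X^t)<\delta\big)=0. \tag{17}$$

For $t=0$, this holds because $x^*\in K$ implies $\nabla f(x^*)=0$, and almost surely no point of $X^0$ is critical.

Let $t\ge1$ and $\epsilon>0$. By induction, choose $\delta'>0$ such that the probability in (17), with $t-1$ and $\delta'$ in place of $t$ and $\delta$, is less than $\epsilon$ for all $q$. Let $K'\subset G$ be a compact neighbourhood of $K$. By Step 1, there is an $N$ such that cycle $t$ places at most $N$ points in $K'$, except on an event of probability less than $\epsilon$. This event is determined before cycle $t$ is evaluated.

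Let $\omega$ be the modulus of continuity of $\partial_1f$. Choose deterministic numbers $u_\delta\to0$ such that $\mathbb P(\omega(\delta)>u_\delta)\to0$. These do not depend on $q$.

Take $\delta<\delta'/2$ small. Suppose that $x^*\in K$, that $\operatorname{dist}(x^*,X^{t-1})\ge\delta'$, and that a new point $y$ satisfies $|y-x^*|<\delta$. Then

$$y\in K',\qquad\operatorname{dist}(y,X^{t-1})\ge\delta'/2,\qquad|\partial_1f(y)|\le\omega(\delta).$$

Consider any new point $y$ with the first two properties. Given the earlier observations, $\partial_1f(y)$ is Gaussian, with standard deviation

$$\sup\{\partial_1u(y):\|u\|_{\mathcal H_\nu}\le1,\ u|_{X^{t-1}}=0\}\ge s_1>0.$$

The bound follows by testing with a multiple of $(x_1-y_1)\chi(2(x-y)/\delta')$, and $s_1$ does not depend on $q$. Hence the conditional probability that $|\partial_1f(y)|\le u_\delta$ is at most $u_\delta/s_1$.

A union bound shows that the probability in (17) is at most

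$$2\epsilon+\mathbb P(\omega(\delta)>u_\delta)+Nu_\delta/s_1.$$

Letting $\delta\to0$ and then $\epsilon\to0$ proves (17).

*Step 3: conclusion.* If $\operatorname{dist}(x^*,X^T)\ge\delta$, then

$$e_T(f)\ge\min\{f(x)-f(x^*):x\in\mathcal D,\ |x-x^*|\ge\delta\}.$$

The right side is almost surely positive and does not depend on $q$. Exhausting $G$ by compact sets and using (17) proves (6).

Finally, $\mathcal H_\nu$ is dense in $C(\mathcal D)$, so the law of $f$ has full support in $C(\mathcal D)$. As $G$ is open and nonempty, $\mathbb P(x^*\in G)>0$. □

### Theorem 3

**Proof** Let $\beta_0>0$ be the smallest parameter. By a volume estimate, any set of at most $|X^0|+qT$ points has fill distance at least $c(qT)^{-1/d}$. Take $r=c_1(qT)^{-1/d}$, with $c_1$ sufficiently small. By (4), on any objective, every CORS step is then at distance at least $2r$ from all earlier points.

(1) Decrease $c_1$ so that distinct points of $X^0$ are at least $2r$ apart. Choose $z\in X^0$ and $x^*\in\mathcal D$ with $|x^*-z|=r$. On the objective $-b_{x^*,\operatorname{diam}\mathcal D}$, every sample is at distance at least $r$ from the minimizer $x^*$. The error is at least $cr^2$.

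(2) By Theorem 1(1) and Lemma 2, the run of the product team on $f=0$ misses a ball $B(x_1,\rho)\subset\mathcal D$ with $\rho=cT^{-1/d}$. Consider the run of CORS-RBF on $f=0$. If it misses $B(x_1,\rho/2)$, the objective $-b_{x_1,\rho/2}$ proves the claim.

Otherwise, let $z$ be its first point in $B(x_1,\rho/2)$. Just before $z$ is chosen, the fill distance is at least $\rho/2$. Put $\rho'=\beta_0\rho/4$. By (4), the ball $B(z,2\rho')$ contains no earlier CORS point. It also lies in $B(x_1,\rho)$.

Decrease $c_1$ so that $r\le\rho'/2$, choose $x^*$ with $|x^*-z|=r$, and set

$$f=-b_{x^*,\rho'}.$$

This function vanishes outside $B(z,2\rho')$. The product team observes only zeros, so its error is $c_0\rho'^{\,\nu}$.

CORS-RBF repeats its run on the zero objective up to and including $z$. All its later points are at distance at least $2r$ from $z$. Thus all its samples are at distance at least $r$ from $x^*$, and its error is at least

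$$c_0\,\rho'^{\,\nu}(r/\rho')^2\ge cT^{-\nu/d}q^{-2/d}.$$

The error of the product team is no smaller than this bound. □

### Theorem 4

**Proof** Let the list of parameters have length $p$ and contain $\beta_0>0$. The first $T-1$ cycles contain at least $\lfloor q(T-1)/(2p)\rfloor$ CORS steps with parameter $\beta_0$. By (4), these points are mutually at distance at least $\beta_0h(X^{T-1})$. A packing bound gives $h(X^{T-1})\le C(qT)^{-1/d}$. If there are fewer than two such points, then $qT$ is bounded and the estimate is trivial.

By Lemma 1(1),

$$\sigma_{X^{T-1}}\le s:=C(qT)^{-\nu/d}\quad\text{on }\mathcal D.$$

The first point $y$ of cycle $T$ maximizes EI. Let $x^*$ minimize $f$. For $\|f\|_{\mathcal H_\nu}\le1$, the inequalities (15) give

$$e_{T-1}-s\le\mathrm{EI}(x^*)\le\mathrm{EI}(y)\le e_{T-1}-e_T+2s.$$

Hence $e_T\le3s$.

For a sample path, put $W=\sup_{\mathcal D}|f-S_{X^{T-1}}|$. The same comparison, using $u_+\le\tau(u)\le u_++1$, gives $e_T\le2W+s$.

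Given the observations, $f-S_{X^{T-1}}$ is a centred Gaussian process with variance at most $s^2$. The variances of its increments are at most those of the prior, and these are bounded by a positive power of the distance. The entropy bound of Dudley (1967) therefore gives

$$\mathbb EW\le Cs\sqrt{\log(2+1/s)},$$

which proves the second assertion.

The last assertion is Lemma 2 with $n=|X^0|+qT$. □

## Appendix 2: The Gaussian correlation

Consider EGO-PEI with covariance $e^{-|x-z|^2}$ and $\psi(r)=1-e^{-r^2}$. This $\psi$ has $\gamma_\psi(0+)=d-2$, so Proposition 1(1) and Lemma 3 apply when $d\ge3$. The lower bound of Lemma 1(1) is no longer available, because the model extrapolates analytically. We measure the error on the same classes $\mathcal H_\nu$ of finite smoothness as before.

**Theorem 5** *Let $d\ge3$ and $\nu>0$. With the Gaussian correlation, EGO-PEI satisfies*

$$E(q,T)\ge c\,(TJ)^{-\nu/d},$$

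*where*

1. *$J=\log(2+qT)$ if a fixed nugget $\vartheta^2>0$ is added to the diagonal of the covariance matrix;*
2. *$J=(qT)^{1/d}\log(2+qT)$ if no nugget is used.*

**Proof** Run the algorithm on $f=0$, and let $n=|X^0|+qT$. Fix a small ball $B'$ whose closure lies in a repelling ball, and apply Lemma 3 to the points chosen in $B'$, with fixed radii $r_1,r_2$. Since $\sigma_X\le1$, it suffices to prove

$$-\int\log\sigma_X\,d\mu\le CJ \tag{18}$$

whenever $|X|\le n$ and $\mu$ is a probability measure on $\mathcal D$ with uniformly bounded density. Each cycle then places at most $CJ$ points in $B'$, and Lemma 2 applies.

(1) A linear predictor with weight vector $a$ has mean square error at least

$$(1-\sqrt n\,|a|)_+^2+\vartheta^2|a|^2\ge\frac{\vartheta^2}{n+\vartheta^2}.$$

This bounds $\sigma_X^2$ below and gives (18).

(2) Let $m=\lceil n^{1/d}\rceil$. Since $(m+1)^d>n$, there is a nonzero polynomial $P=\sum_\alpha P_\alpha x^\alpha$, of degree at most $m$ in each variable, that vanishes on $X$. Normalize it so that $\max_\alpha|P_\alpha|=1$. The function $e^{-|x|^2}P(x)$ has squared native norm

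$$\sum_\alpha2^{-|\alpha|}\alpha!\,P_\alpha^2\le(m+1)^d(m!)^d.$$

By the variational formula for $\sigma_X$,

$$\log\sigma_X(x)\ge\log|P(x)|-Cm\log(m+1).$$

On a fixed interval, the mean of $\log|x-\zeta|$ is at least $\log\max\{1,|\zeta|\}-C$, uniformly in $\zeta\in\mathbb C$. Factoring a univariate polynomial $p$ of degree at most $m$ therefore shows that the mean of $\log|p|$ is at least the logarithm of its largest coefficient in absolute value, minus $Cm$.

Applying this to one variable at a time, the mean of $\log|P|$ over $\mathcal D$ is at least $-Cm$. Also $\log|P|\le Cm$ on $\mathcal D$. The negative part of $\log|P|$ consequently has integral at most $Cm$. Since $\mu$ has bounded density, (18) follows. □

## References

Bull AD (2011) Convergence rates of efficient global optimization algorithms. J Mach Learn Res 12:2879–2904

Desautels T, Krause A, Burdick JW (2014) Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. J Mach Learn Res 15

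Dudley RM (1967) The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J Funct Anal 1:290–330

García-García JC, García-Ródenas R, Codina E (2020) A surrogate-based cooperative optimization framework for computationally expensive black-box problems. Optim Eng 21

Ginsbourger D, Le Riche R, Carraro L (2010) Kriging is well-suited to parallelize optimization. In: Computational intelligence in expensive optimization problems. Springer, Berlin, pp 131–162

González J, Dai Z, Hennig P, Lawrence ND (2016) Batch Bayesian optimization via local penalization. In: Proceedings of AISTATS. arXiv:1505.08052

Jones DR, Schonlau M, Welch WJ (1998) Efficient global optimization of expensive black-box functions. J Glob Optim 13:455–492

Kim J, Pollard D (1990) Cube root asymptotics. Ann Stat 18:191–219

Landkof NS (1972) Foundations of modern potential theory. Springer, Berlin

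López García A (2010) Greedy energy points with external fields. In: Recent trends in orthogonal polynomials and approximation theory. arXiv:0901.4160

López García A, Saff EB (2010) Asymptotics of greedy energy points. Math Comp 79. arXiv:0901.3840

Pritsker IE (2013) Distribution of point charges with small discrete energy. arXiv:1307.5841

Regis RG, Shoemaker CA (2005) Constrained global optimization of expensive black box functions using radial basis functions. J Glob Optim 31:153–171

Regis RG, Shoemaker CA (2007) Parallel radial basis function methods for the global optimization of expensive functions. Eur J Oper Res 182:514–535

Sugiura S, Takeuchi I, Takeno S (2026) Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470

Takeno S, Iwazaki S (2026) Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492

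Vazquez E, Petit S (2026) Preprint on the simple regret of fixed-prior expected improvement, cited as reference 24 in Wang et al. (2026)

Wang H, Zheng Y, Wang S, Ng SH (2026) Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925

Wendland H (2005) Scattered data approximation. Cambridge University Press, Cambridge

Wenzel T, Santin G, Haasdonk B (2023) Analysis of target data-dependent greedy kernel algorithms: convergence rates for f-, f·P- and f/P-greedy. Constr Approx 57:45–74

Wu Z, Schaback R (1993) Local error estimates for radial basis function interpolation of scattered data. IMA J Numer Anal 13:13–27

Zhan D, Qian J, Cheng Y (2017) Pseudo expected improvement criterion for parallel EGO algorithm. J Glob Optim 68:641–662
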